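\documentclass{article}
\usepackage{amsmath,amssymb,amsfonts}

\begin{document}

\noindent\textbf{\large Two Sharp Thresholds for Estimating the Effects of
Categories of Weight Gain under Reverse Causation}

\bigskip

\noindent Running Head: Thresholds for Reverse Causation

\bigskip
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\noindent\textbf{Abstract:} Suppose we wish to know how long a cohort would
have stayed alive and free of chronic disease had no one gained weight, and
suppose undiagnosed disease can affect weight for at most $\zeta$ years. Robins
(2008) showed that g-estimation of a structural nested failure time model
adjusts for this reverse causation, provided the parameters are identified. We
study this proviso for the model with one acceleration factor for each of $J+1$
categories of weight gain, observed in continuous time without censoring. Let
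$1/D$ bound the rate at which healthy subjects move up a category. (i) Assume
that healthy subjects cross each category boundary with positive probability
and that counterfactual hazards are nondecreasing beyond $\zeta$. Then the model
is identified at every data law if and only if $D\geq\zeta$. Measured
time-varying confounders and arbitrary weight gain among the ill are allowed.
(ii) Let $D>\zeta$, and consider the submodel with constant category-specific
hazards of order $1/(JD)$ in which a fixed fraction of subjects spend more than
$\zeta$ in the top category. Up to factors polynomial in $J$, the minimax
relative error for mean counterfactual survival is the smaller of $1$ and
$n^{-1/2}\max\{1,\zeta/(D-\zeta)\}^{J}$. Thus in this submodel, if
$\zeta<D<2\zeta$, the effect is identified, but in the worst case every method
needs a sample size exponential in $J$. If $D\geq2\zeta$, a polynomial sample
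size suffices. The lower bounds use correctly specified rank preserving models,
and data laws in which the ill simply stop gaining weight.

\section{Introduction}

Suppose two investigators receive the complete weight and survival records of
an infinitely large cohort. Each is asked what would have happened had no one
been allowed to exceed his baseline weight. They agree that undiagnosed disease
is the only confounder and that it becomes manifest within six years. They also
agree on a one-parameter model for the effect of weight gain, which applies to
the ill and the healthy alike. The first reports that weight gain has no effect,
so that mean disease-free survival would have remained 27.7 years. The second
reports that it would have risen to 51.5 years. In Section 3.1 we exhibit a
cohort in which both reports fit the data exactly.

The assumptions of these investigators are those of Robins \cite{R}. He assumes
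that weight gain is unconfounded among subjects free of preclinical disease, and
that preclinical disease lasts at most a known time $\zeta$. He then restricts
g-estimation of a structural nested failure time model (SNFTM) to subjects who,
according to the model, would have survived a further $\zeta$ had they gained no
more weight. Unlike a lagged g-formula analysis, this does not require that the
effect of weight have a long latent period.

His consistency results all suppose that the parameters are identified. He shows
that identification fails with no model, and also when some parameter applies
only to the excluded subjects. He warns that it may be lost as parameters are
added, and yet, to guard against misspecification, he advises fitting models of
several dimensions. This leaves open how rich a model the method, or any other
method, can support.

We answer this question for the most familiar way of enriching a dose-response
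model, which is to give each category of weight its own parameter. No parameter
is reserved for the ill. The answer is governed by the length of a healthy
subject's stay in a category. Suppose he moves up at a rate of at most $1/D$, so
that, illness aside, his mean stay is at least $D$. Under the conditions stated
in Sections 2.2 and 3.3 there are three regimes:
\begin{center}
\begin{tabular}{ll}
$D<\zeta$ & identification can fail, even with two categories;\\
$\zeta<D<2\zeta$ & identified, but exponentially many subjects are needed;\\
$D\geq2\zeta$ & identified, and polynomially many subjects suffice.
\end{tabular}
\end{center}
Identification also holds at $D=\zeta$. The identification theorem allows
measured time-varying confounders and assumes nondecreasing counterfactual
hazards. The sample sizes are worst-case sizes, as functions of the number of
categories, in a submodel with constant hazards. There we find the exact
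exponential rate: apart from polynomial factors, each added category in the
middle regime multiplies the sample size by $\{\zeta/(D-\zeta)\}^{2}$. With
Robins's choice of six years for $\zeta$, and $D$ equal to eight years, this
factor is nine.

Joffe, Yang and Feldman \cite{JYF} developed g-estimation when comparability
holds for only part of the person-time; see also the review \cite{VJ}. Danaei et
al.\ \cite{DRY} treated undiagnosed disease by sensitivity analysis with the
g-formula. Our SNFTM has the accelerated failure time form of Refs.\
\cite{CO,RT}, and our continuous-time formulation follows Refs.\ \cite{Lok,YPC},
which assume no unmeasured confounding. Beyhum et al.\ \cite{BCFV} allow
confounded treatment times but use an external instrument. The use of the upper
tail of the outcome in Theorem 2 is related to the identification at infinity of
D'Haultf{\oe}uille and Maurel \cite{DM}, who treat sample selection at a single
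time. To our knowledge, neither threshold appears in earlier work, nor does the
exponential rate.

Section 2 gives the model and an informal account of the two thresholds. Section
3 proves the identification results and states the bounds on estimation. Section
4 discusses ageing, monthly data and censoring. The lower and upper bounds on
estimation are proved in Appendices 1 and 2.

\section{A Model with Categories of Weight Gain}

\subsection{The Data}

Let $t\geq0$ be time since baseline, and let $X<\infty$ be the earlier of the
times of death and of diagnosis of chronic disease. Divide the excess of a
subject's maximum body mass index (BMI) to date over his baseline BMI into
categories $0,\ldots,J$, where $J\geq1$. His category $Z(t)$ starts at $0$, is
right-continuous, and rises by steps of one at times before $X$. The observed
history $\mathcal{F}_{t}$ contains the path of $Z$, failure status, and any
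other covariates recorded through $t$. We take it to be right-continuous and
complete. Let $W_{j}$ be the time spent in category $j$ before $X$. We observe
$n$ independent subjects, each until failure.

Let $X_{t}$ be the counterfactual failure time when a diet prevents any increase
in maximum BMI after $t$. The parameter of interest is $\theta=E[X_{0}]$. This
is the parameter $E[Y_{0}]$ of Ref.\ \cite{R} when the utility $Y$ is
disease-free survival time.

\subsection{The Structural Model and the Assumptions}

Let $\rho=(\rho_{0},\ldots,\rho_{J})$ be positive, and put
$\psi_{j}=\log(\rho_{j}/\rho_{0})$. For $t<X$ define
\begin{equation}
R_{t}=\int_{t}^{X}\rho_{Z(s)}\,ds,\qquad X_{t}(\psi)=t+R_{t}/\rho_{Z(t)}.
\label{model}
\end{equation}
For $t\geq X$ put $R_{t}=0$ and $X_{t}(\psi)=X$. The rank preserving SNFTM
states that $X_{t}=X_{t}(\psi)$ at the true $\psi$. A move from $j$ to $j+1$
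then multiplies the remaining lifetime under the diet by $\rho_{j}/\rho_{j+1}$.
This extends to repeated exposures the model $X_{0}=X\exp(\psi A)$ of Section
3.2.4 of Ref.\ \cite{R}. We write
\[
B_{j}=\sum_{k\geq j}\rho_{k}W_{k},\qquad\text{so that}\qquad
\theta=E[B_{0}]/\rho_{0}.
\]

Let $U(t)$ be the unmeasured, nondecreasing indicator of preclinical disease.
Robins's two assumptions take the following form.

\medskip
\textbf{Realistic Comparability (RC) Assumption:} Enlarge the observed history
by $X_{0}$ and the past of $U$. While a subject is at risk and $U(t-)=0$, the
intensity of $Z$ in the enlarged history equals a process $\mu(t)$ that is
predictable from the observed history.

\medskip
\textbf{Clinical Detection (CD) Assumption:} $U(t)=1$ implies
$X_{t}\leq t+\zeta$, where $\zeta>0$ is known.

\medskip
The process $R_{t}$ is predictable in the enlarged history, and
$R_{t}>\zeta\rho_{Z(t-)}$ implies $U(t-)=0$. Hence
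\begin{equation}
E\int H(t,R_{t})\,dZ(t)=E\int H(t,R_{t})\,\mu(t)\,dt \label{GE}
\end{equation}
for every nonnegative $H(t,v)$ that is jointly $\mathcal{F}$-predictable and
Borel in $v$, and that vanishes for $v\leq\zeta\rho_{Z(t-)}$. Equation
(\ref{GE}) is the continuous-time form of the restriction on which Robins bases
g-estimation, with or without rank preservation.

We call $(\rho,\mu)$ an \emph{explanation} of a data law $P$ if (\ref{GE})
holds, and we attach to it the value $\theta=E[B_{0}]/\rho_{0}$. We call it a
\emph{causal explanation} if, with $X_{t}=X_{t}(\psi)$, there is a process $U$
satisfying RC and CD. Our positive results hold for all explanations in the
stated classes. Our negative results use only causal explanations.

\medskip
\textbf{Slow Gain (SG) Assumption:} $\mu(t)\leq1/D$.

\medskip
\textbf{Passage (PA) Assumption:} $P(B_{j+1}>\zeta\rho_{j})>0$ for each $j<J$.

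\medskip
\textbf{Nondecreasing Hazard (NH) Assumption:} For each $t$, almost surely, the
function $v\mapsto P\{X_{t}(\psi)-t>v\mid\mathcal{F}_{t}\}$ on $[\zeta,\infty)$
is either identically zero, or positive and log-concave.

\medskip
SG places no limit on the weight gain of the ill. PA says that each boundary is
sometimes crossed by a subject who is eligible for g-estimation. NH says that
the counterfactual hazard does not decline at horizons beyond $\zeta$. The
hazard may otherwise depend freely on the covariate history. Let $\mathcal{M}$
be the class of triples $(P,\rho,\mu)$ that satisfy (\ref{GE}), SG, PA and NH.
We also use a special case of NH.

\medskip
\textbf{Constant Hazard (CH) Assumption:} There are $\lambda_{j}>0$,
proportional to the $\rho_{j}$, such that the function in NH is a multiple of
$\exp(-\lambda_{Z(t)}v)$.

\subsection{A Simplified Description of the Two Thresholds}

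This subsection is heuristic, and the proofs do not use it. Suppose that CH
holds, that the $\lambda_{j}$ are close together, that the healthy move up at
rate $1/D$, and that the ill do not move. A subject in category $j$ can enter
the excluded group $X_{t}\leq t+\zeta$ in two ways. The passage of time takes
him there at rate $\lambda_{j}$. He may also move up, which changes his hazard
by $\lambda_{j+1}-\lambda_{j}$ throughout the next $\zeta$ years. The data
reveal only the total rate,
\[
\nu_{j}\approx\Big(1-\frac{\zeta}{D}\Big)\lambda_{j}
+\frac{\zeta}{D}\,\lambda_{j+1}\quad(j<J),\qquad\nu_{J}=\lambda_{J}.
\]
To learn the effect of the diet we need $\lambda_{0}$, so we must solve these
equations from the top category down. At $D=\zeta$ the coefficient of
$\lambda_{j}$ vanishes. For $D>\zeta$, each step multiplies the error by
$\zeta/(D-\zeta)$, which exceeds one exactly when $D<2\zeta$.

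\section{Identification and Estimation of the Effect of the Diet}

\subsection{Case 1: Stays may be shorter than the preclinical period}

\textbf{Theorem 1:} \emph{Let $D<\zeta$ and $J\geq1$. There is a data law with
two causal explanations in $\mathcal{M}$, both satisfying CH. In the first,
$\psi=0$. In the second, $\psi_{1}=\cdots=\psi_{J}>0$ and $\theta$ is strictly
larger.}

\medskip
All our examples come from one family of data laws.

\medskip
\textbf{Definition of an arrested gain law:} There are no covariates. A subject
starts in an active state. While active in category $j$, he moves up at rate
$\alpha$ if $j<J$, and becomes inactive at rate $\nu_{j}$. Once inactive he
gains no weight, and he fails exactly $\sigma$ later.

\medskip
Given $\rho$, let $S_{j}(v)$ be the probability that $R_{0}>v$ for a subject who
is started active in category $j$. Each $S_{j}$ is continuous.

\medskip
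\textbf{Lemma 1:} \emph{Suppose $\sigma\max\rho\leq b\leq\zeta\min\rho$, and
$S_{j}(v)=c_{j}e^{-\lambda v}$ for all $j$ and all $v\geq b$. Let
$\mu=\alpha c_{j+1}/c_{j}$ in category $j<J$ and $\mu=0$ in category $J$. Then
$(\rho,\mu)$ is a causal explanation that satisfies PA and CH, with
$\lambda_{j}=\lambda\rho_{j}$.}

\medskip
\textbf{Proof:} Put $X_{t}=X_{t}(\psi)$ and $U(t)=I(R_{t}\leq b)$. Then $U$ is
nondecreasing, and CD holds because $b\leq\zeta\min\rho$. Let $\mathcal{A}_{t}$
be the event that the subject is active at $t$. An inactive subject has
$R_{t}\leq b$. Hence, for $v\geq b$,
\[
P(R_{t}>v\mid\mathcal{F}_{t})=P(\mathcal{A}_{t}\mid\mathcal{F}_{t})\,S_{Z(t)}(v),
\]
which gives CH. PA is clear.

Let $\phi\geq0$ be bounded, predictable, and zero unless $Z(t-)=j$, where $j<J$.
For $v\geq b$ the Markov property gives
\begin{align*}
E\int\phi(t)I(R_{t}>v)\,dZ(t)&=\alpha S_{j+1}(v)\,E\int\phi(t)I(\mathcal{A}_{t})\,dt,\\
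E\int\phi(t)I(R_{t}>v)\,dt&=S_{j}(v)\,E\int\phi(t)I(\mathcal{A}_{t})\,dt.
\end{align*}
The first line is $\alpha c_{j+1}/c_{j}$ times the second. By a monotone class
argument, (\ref{GE}) holds for every $H$ that vanishes for $v\leq b$. No jump
occurs with $R_{t}=b$, almost surely, since the $S_{j}$ are continuous. Finally,
$U$ is determined by $X_{0}$ and the observed history. So, before failure, every
process predictable in the enlarged history has the form $H(t,R_{t})$. This
proves RC. $\square$

\medskip
The next lemma reduces the hypothesis of Lemma 1 to one equation per category.

\medskip
\textbf{Lemma 2:} \emph{Let $j<J$, $\nu_{j}=\lambda$, $a=\alpha+\lambda$ and
$q=a/\rho_{j}>\lambda$. Suppose $b\geq\sigma\rho_{j}$ and
$S_{j+1}(v)=c_{j+1}e^{-\lambda v}$ for $v\geq b$. Let $B$ have survivor function
$S_{j+1}$. Then, for $v\geq b$,}
\begin{equation}
S_{j}(v)=c_{j}e^{-\lambda v}+\frac{\lambda}{a}\,\Phi\,e^{-q(v-b)},\qquad
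c_{j}=\frac{\alpha c_{j+1}}{a-\lambda\rho_{j}}, \label{rec}
\end{equation}
\emph{where}
\begin{equation}
\Phi=e^{-q(b-\sigma\rho_{j})}
+\frac{\alpha}{\lambda}E\big[e^{-q(b-B)}I(B\leq b)\big]
-\frac{\alpha}{q-\lambda}P(B>b). \label{Phi}
\end{equation}

\textbf{Proof:} The part of $R_{0}$ accrued before the first transition is
exponential with rate $q$. The rest is independent of it. It equals
$\sigma\rho_{j}$ with probability $\lambda/a$ and is otherwise distributed as
$B$. Therefore
\begin{align*}
aS_{j}(v)={}&\lambda e^{-q(v-\sigma\rho_{j})}+\alpha E\big[e^{-q(v-B)}I(B\leq b)\big]\\
&+\alpha\int_{b}^{v}\lambda c_{j+1}e^{-\lambda y}e^{-q(v-y)}\,dy
+\alpha c_{j+1}e^{-\lambda v}.
\end{align*}
Evaluating the integral gives (\ref{rec}). $\square$

\medskip
When $\Phi=0$, the intensity that Lemma 1 assigns to category $j$ is
\begin{equation}
\alpha c_{j+1}/c_{j}=\alpha+\lambda(1-\rho_{j}). \label{mu}
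\end{equation}

\textbf{Proof of Theorem 1:} Choose $1/\zeta<\alpha<1/D$, and let every
$\nu_{j}$ equal some $\lambda>0$. For $0<r<1$ put
\[
y=(\alpha+\lambda)(1/r-1),\qquad\sigma=y^{-1}\log(1+y/\alpha)<1/\alpha.
\]
Take $r$ so close to one that $\sigma\leq r\zeta$ and
$\alpha+\lambda(1-r)\leq1/D$. Let $b=\sigma$.

For $\rho=(1,\ldots,1)$ we have $S_{j}(v)=e^{-\lambda(v-\sigma)}$ for
$v\geq\sigma$. Lemma 1 gives the first explanation, with $\mu=\alpha$ below the
top category and $\theta=\sigma+1/\lambda$.

For $\rho=(r,1,\ldots,1)$ the $S_{j}$ with $j\geq1$ are unchanged. At $j=0$ we
have $q=a+y$ and
\[
\Phi=e^{-y\sigma}-\alpha/(\alpha+y)=0.
\]
Lemmas 1 and 2 give the second explanation, and SG follows from (\ref{mu}).
Since $E[X-W_{0}]=(\alpha/a)(\sigma+1/\lambda)$, its value of $\theta$ is
\[
E[W_{0}+(X-W_{0})/r]=(\sigma+1/\lambda)\{1+(1/r-1)\alpha/a\}.\qquad\square
\]

\textbf{Remark:} The cohort of the Introduction has $J=1$, $\alpha=0.25$ and
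$\lambda=0.04$ per year, and $r=1/2$. Then
$\sigma=\log(2.16)/0.29\approx2.66$ years. In the second explanation the
preclinical period under the diet is at most $\sigma/r\approx5.31$ years, and
the healthy move up at rate $0.27$. The two values of $\theta$ are $27.7$ and
$51.5$. Positivity is not at issue: a subject at risk in category $0$ may move
up, or not, in any interval of time.

\subsection{Case 2: Stays are at least as long as the preclinical period}

\textbf{Theorem 2:} \emph{Let $D\geq\zeta$. Two members of $\mathcal{M}$ with
the same data law have the same $\psi$, and hence the same $\theta$.}

\medskip
The conclusion is global, and it passes to every submodel of (\ref{model}), such
as a linear trend in $\psi_{j}$. For the proof, let $V_{t}$ be the time from $t$
until the subject next moves up or fails.

\medskip
\textbf{Lemma 3:} \emph{Assume (\ref{GE}) and SG. For every stopping time $T$
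and every $w\geq0$,}
\[
P(V_{T}>w\mid\mathcal{F}_{T},R_{T})\geq e^{-w/D}\qquad
\text{\emph{on} }\{T<X,\ R_{T}>\rho_{Z(T)}(\zeta+w)\}.
\]

\textbf{Proof:} Let $F$ be an event, determined by $\mathcal{F}_{T}$ and
$R_{T}$, on which $Z(T)=j$ and $R_{T}>\rho_{j}(\zeta+w)$. Put
$f(s)=P(F,V_{T}>s)$. On $F$, for $s\leq w$ and as long as the subject stays in
$j$, we have $R_{T+s}=R_{T}-\rho_{j}s>\zeta\rho_{j}$. So he cannot fail, and for
$0\leq s_{1}<s_{2}\leq w$ the process
\[
I(F)\,I\{T+s_{1}<t\leq T+s_{2},\ Z(t-)=j\}
\]
is an admissible $H(t,R_{t})$. By (\ref{GE}) and SG,
$0\leq f(s_{1})-f(s_{2})\leq D^{-1}\int_{s_{1}}^{s_{2}}f(s)\,ds$. Hence $f$ is
Lipschitz with $f'\geq-f/D$, and $f(w)\geq P(F)e^{-w/D}$. $\square$

\medskip
\textbf{Proof of Theorem 2:} Let $(\rho,\mu)$ and $(\rho',\mu')$ explain the
same law, with $\psi\neq\psi'$. Scale them so that $\rho_{J}=\rho_{J}'$, and let
$j$ be the largest index with $\rho_{j}\neq\rho_{j}'$. After exchanging the two
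if necessary, and rescaling both, we may take $\rho_{j}=1$ and $\rho_{j}'=r>1$.
For a subject at risk in category $j$,
\begin{equation}
R_{t}'=R_{t}+(r-1)V_{t}\leq rR_{t}. \label{two}
\end{equation}

At the moment of a move out of $j$ we have $R_{t}'=R_{t}$. Apply (\ref{GE})
under each explanation to $H(t,u)=\phi(t)I\{Z(t-)=j,\ u>v\}$, where
$v\geq r\zeta$ and $\phi\geq0$ is bounded and predictable. The two left sides
agree. Write $\overline{F}(v)=P(R_{t}>v\mid\mathcal{F}_{t})$ and
$\overline{G}(v)=P(R_{t}'>v\mid\mathcal{F}_{t})$. Since $\phi$ is arbitrary, for
almost every $t$, almost surely on $\{Z(t)=j\}$,
\[
\mu(t)\overline{F}(v)=\mu'(t)\overline{G}(v)\qquad(v\geq r\zeta).
\]
This holds first for rational $v$, and then for all $v$ by right-continuity. By
PA and (\ref{GE}), the set on which $Z(t)=j$ and $\mu(t)\overline{F}(\zeta)>0$
has positive $dt\times P$ measure. Fix a point of this set outside the
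exceptional null sets. By NH, $\overline{F}$ is positive there. So
$\overline{G}=k\overline{F}$ on $[r\zeta,\infty)$ for some finite $k$. We bound
$k$ from both sides.

The function $-\log\overline{F}$ is convex on $[\zeta,\infty)$ and tends to
infinity. Choose $v_{0}\geq r\zeta$ at which its right derivative $h$ is
positive. By (\ref{two}),
\begin{equation}
k=\frac{\overline{G}(r\zeta)}{\overline{F}(r\zeta)}
\leq\frac{\overline{F}(\zeta)}{\overline{F}(r\zeta)}\leq e^{h(r-1)\zeta}.
\label{kup}
\end{equation}

Let $\xi$ be an independent exponential variable with mean $D$, and fix $w>0$.
By Lemma 3, given any value of $R_{t}$ above $\zeta+w$, the variable $V_{t}$ is
stochastically at least $\xi\wedge w$. Take $v$ with
$v-(r-1)w\geq\max(v_{0},\zeta+w)$. By (\ref{two}) and convexity,
\[
\overline{G}(v)\geq E\,\overline{F}\{v-(r-1)(\xi\wedge w)\}
\geq\overline{F}(v)\,E\,e^{h(r-1)(\xi\wedge w)},
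\]
where the expectations are over $\xi$. Let $w\rightarrow\infty$ and use the
strict form of Jensen's inequality to obtain
\begin{equation}
k\geq E\,e^{h(r-1)\xi}>e^{h(r-1)D}. \label{klow}
\end{equation}
Together (\ref{kup}) and (\ref{klow}) give $D<\zeta$, a contradiction.
$\square$

\subsection{How Many Subjects Are Needed?}

Let $D>\zeta$. Let $\mathcal{E}_{J}$ consist of the members of $\mathcal{M}$
that satisfy CH and
\begin{equation}
\frac{1}{2JD}\leq\lambda_{j}\leq\frac{2}{JD}\quad(0\leq j\leq J),\qquad
P(W_{J}>\zeta)\geq\frac{1}{100}. \label{class}
\end{equation}
The first condition makes a lifetime comparable to $J$ stays of length $D$. The
second ensures that every category is visited by a fixed fraction of the cohort,
so that sparse categories cannot be the source of any difficulty. Define
\[
\mathcal{R}_{n,J}=\inf_{\widehat{\theta}}\sup_{\mathcal{E}_{J}}
E\big|\widehat{\theta}/\theta-1\big|,\qquad
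\kappa=\frac{\zeta}{D-\zeta},\qquad\Gamma=\max(1,\kappa)^{J}.
\]

\textbf{Theorem 3:} \emph{Let $D>\zeta$. There are positive constants $c$ and
$C$, depending only on $D/\zeta$, such that for all $n,J\geq1$,}
\begin{equation}
c\,\min\Big\{\frac{1}{J},\frac{\Gamma}{\sqrt{n}}\Big\}\leq\mathcal{R}_{n,J}
\leq CJ^{4}\frac{\Gamma}{\sqrt{n}}. \label{rate}
\end{equation}
\emph{If $D<2\zeta$ and $1<\kappa_{1}<\kappa$, there is also a $c_{1}>0$,
depending only on $D/\zeta$ and $\kappa_{1}$, such that}
\begin{equation}
\mathcal{R}_{n,J}\geq c_{1}\min\{1,\kappa_{1}^{J}/\sqrt{n}\}. \label{rate2}
\end{equation}
\emph{The lower bounds remain true when the supremum is restricted to causal
explanations of arrested gain laws.}

\medskip
Thus for $\zeta<D<2\zeta$, no estimator has worst-case error below $c_{1}$ unless
$n>\kappa_{1}^{2J}$. No choice of estimating functions for g-estimation can avoid
this, nor can any other method. The lower bounds apply equally to every larger
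model, including the model that assumes only (\ref{model}), RC and CD. For
$D\geq2\zeta$ we have $\Gamma=1$, and the estimator of Appendix 2 is accurate
with a sample size polynomial in $J$, however the ill gain weight.

\medskip
\textbf{Remark:} We have not tried to optimize the power of $J$. The upper bound
uses CH, and we do not claim it for all of $\mathcal{M}$. The exponential lower
bound compares the sharp null with a model in which $\rho_{j}-1$ alternates in
sign. We do not study what can be gained from smoothness or monotonicity of the
dose-response curve.

\section{Ageing, Monthly Data and Censoring}

\textbf{Does ageing restore identification?} It does if the hazards in NH are
assumed to increase without bound. In that case $h$ in (\ref{klow}) can be taken
arbitrarily large while $k$ stays fixed. So Theorem 2 holds in this subclass for
every $D>0$.

That assumption alone does not improve the bounds on estimation. Take any of our
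causal explanations, and reweight its data law by a factor proportional to
$\exp(-\varepsilon R_{0}^{2})$. The law of the data given $X_{0}$ is unchanged,
so RC, CD, SG and PA hold with the same $\rho$ and $\mu$. Beyond $b$, the
conditional density of $R_{t}$ becomes proportional to
$\exp\{-\lambda v-\varepsilon(v+u)^{2}\}$, where
$u=\int_{0}^{t}\rho_{Z(s)}ds$. Its hazard increases without bound. As
$\varepsilon\rightarrow0$, the law converges in total variation to the original
one, and $\theta$ converges as well. At each $n$, our two-point lower bounds
therefore persist in this subclass. To escape them through ageing, one would
have to assume how fast the hazard rises.

\medskip
\textbf{Do the examples depend on continuous time?} Ref.\ \cite{R} states RC and
CD month by month. Measure time in months, and take the exposure in month $m$ to
be the path of $Z$ on $(m,m+1]$. In Lemma 1, redefine
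$U(m)=I(R_{m}\leq b+\max\rho)$. If $U(m)=0$, then $R_{t}>b$ for the whole month,
so the month's path is independent of $X_{m}$ given the past. The examples thus
satisfy monthly RC and CD for this exposure, with $\zeta$ increased by
$\max\rho/\min\rho$ months. The exact thresholds are proved only in continuous
time.

\medskip
\textbf{What if follow-up ends early?} Administratively censored data are a
function of the complete data. The pairs of explanations in our examples are
then at least as hard to tell apart. Theorem 2 and the upper bound in Theorem 3
assume that there is no censoring.

\section{Appendix 1: Proof of the Lower Bounds in Theorem 3}

In both appendices we choose the unit of time so that $D=1$. Constants,
including those in $O(\cdot)$, depend only on $\zeta<1$. Put $\lambda=1/J$.

We use the two-point bound (Ref.\ \cite{Tsy}, Chapter 2): if the
Kullback--Leibler divergence between two data laws is at most $1/(2n)$, every
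estimator has mean absolute error at least $|\theta-\theta'|/4$ under one of
them. For $\delta>0$, the divergence between exponential laws with rates
$\lambda$ and $\lambda(1+\delta)$ is $\delta-\log(1+\delta)\leq\delta^{2}/2$.

\subsection{The case $\kappa\leq1$}

Take two arrested gain laws with $\alpha=1$ and $\sigma=\zeta$. In the first,
all $\nu_{j}$ equal $\lambda$. In the second, they equal $\lambda(1+n^{-1/2})$.
Explain both by $\psi=0$, using Lemma 1. Both satisfy (\ref{class}), since
$P(W_{J}>\zeta)\geq(1+2/J)^{-J}\geq e^{-2}$. They differ only in the rate of the
exponential time to inactivity, so their divergence is at most $1/(2n)$. Their
values of $\theta$ are at most $2/\lambda$ and differ by at least
$1/(2\lambda\sqrt{n})$. Hence $\mathcal{R}_{n,J}\geq c/\sqrt{n}$.

\subsection{The case $\kappa>1$}

Let $0<\varepsilon\leq\varepsilon_{0}$, where $\varepsilon_{0}\leq1/2$ is a
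sufficiently small constant. Put
\[
\alpha=1-\varepsilon,\qquad\sigma=\zeta\,\frac{1-\varepsilon}{1+\varepsilon},
\qquad\beta=\frac{1}{\alpha}-\sigma,\qquad
\kappa_{\varepsilon}=\frac{\sigma}{\beta}.
\]
Then $\beta\geq1-\zeta$ and
$\kappa-O(\varepsilon)\leq\kappa_{\varepsilon}\leq\kappa$. Let
\[
\delta_{J}=\min\{\varepsilon\kappa_{\varepsilon}^{-J}/2,\ n^{-1/2}\}.
\]
Let $P$ be the arrested gain law with all $\nu_{j}=\lambda$, explained by
$\psi=0$. Let $P'$ be the same except that $\nu_{J}=\lambda(1+\delta_{J})$. The
divergence between them is at most $1/(2n)$.

We construct an explanation $\rho_{j}=1+\delta_{j}$ of $P'$ from the top down,
in such a way that
\begin{equation}
S_{j}(v)=\exp\{-\lambda(v-\sigma-d_{j})\}\qquad\text{for }
v\geq\sigma\big(1+\max_{k\geq j}|\delta_{k}|\big) \label{tail}
\end{equation}
for some numbers $d_{j}$. For $j=J$ this holds with $d_{J}=\sigma\delta_{J}$.

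\medskip
\textbf{Lemma A1:} \emph{There are positive constants $C_{1}$ and $\eta_{0}$
with the following property. Suppose (\ref{tail}) holds at $j+1$, that
$\eta=\max_{k>j}|\delta_{k}|\leq\eta_{0}$, and that $|d_{j+1}|\leq2\sigma\eta$.
Then $\delta_{j}$ can be chosen so that (\ref{tail}) holds at $j$ and}
\begin{equation}
|\beta\delta_{j}+d_{j+1}|\leq C_{1}\eta^{2},\qquad
|d_{j}-\sigma\delta_{j}|\leq C_{1}\eta^{2}. \label{step}
\end{equation}

\textbf{Proof:} Apply Lemma 2 with $b=\sigma(1+3\kappa\eta)$ and
$\rho_{j}=1+\delta$, where $|\delta|\leq3\kappa\eta$. Here $1/2\leq a\leq2$, and
$q-\lambda=\alpha-a\delta+O(\eta^{2})\geq1/4$. Put
$x=b-\sigma-d_{j+1}=O(\eta)$. By (\ref{tail}),
\[
P(B\leq b)=\lambda x+O(\lambda^{2}\eta^{2}).
\]
Every subject is inactive for a time $\sigma$, so $B\geq\sigma(1-\eta)$. Thus
$e^{-q(b-B)}=1+O(\eta)$ on $\{B\leq b\}$. Up to $O(\eta^{2})$, uniformly in
$\lambda\leq1$, the three terms of (\ref{Phi}) are therefore
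\[
1-a(b-\sigma-\sigma\delta),\qquad\alpha x,\qquad-(1+a\delta/\alpha-\lambda x).
\]
Adding them gives
\[
\Phi=-a(\beta\delta+d_{j+1})+O(\eta^{2}).
\]
At $\delta=\pm3\kappa\eta$ we have $|\beta\delta|\geq3\zeta\eta$, whereas
$|d_{j+1}|\leq2\zeta\eta$. For small $\eta_{0}$, the continuous function $\Phi$
of $\delta$ thus changes sign. Let $\delta_{j}$ be a zero. It satisfies the
first bound in (\ref{step}).

The coefficient of $e^{-qv}$ in (\ref{rec}) does not depend on which admissible
$b$ is used, and it is now zero. Hence (\ref{tail}) holds at $j$. The formula
for $c_{j}$ gives
\[
d_{j}=d_{j+1}-\lambda^{-1}\log(1-\lambda\delta_{j}/\alpha)
=d_{j+1}+\delta_{j}/\alpha+O(\eta^{2})=\sigma\delta_{j}+O(\eta^{2}).
\qquad\square
\]

We now iterate. Suppose that $\eta=|\delta_{j+1}|\leq\varepsilon$ and
$|d_{j+1}-\sigma\delta_{j+1}|\leq C_{1}\delta_{j+1}^{2}$, as is true when
$j+1=J$. For small $\varepsilon_{0}$ the lemma applies, and it yields
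\[
\delta_{j}=-\kappa_{\varepsilon}\delta_{j+1}+O(\delta_{j+1}^{2}).
\]
In particular $|\delta_{j}|\geq\frac{1}{2}(1+\kappa)|\delta_{j+1}|$, and so
$|d_{j}-\sigma\delta_{j}|\leq C_{1}\delta_{j}^{2}$. The geometric growth gives
$\sum_{k>j}|\delta_{k}|=O(\varepsilon)$. Therefore
\begin{equation}
\frac{|\delta_{j}|}{\kappa_{\varepsilon}^{J-j}\delta_{J}}
=\prod_{k>j}\{1+O(|\delta_{k}|)\}\in[1/2,2]. \label{growth}
\end{equation}
By the choice of $\delta_{J}$ this gives $|\delta_{j}|\leq\varepsilon$, and the
induction continues down to $j=0$.

Lemma 1, with $b=\sigma(1+\varepsilon)=\zeta(1-\varepsilon)$, shows that $\rho$
gives a causal explanation of $P'$. By (\ref{mu}), its intensities are at most
$\alpha+\lambda\varepsilon\leq1$. Under both laws,
\[
P(W_{J}>\zeta)\geq(1+\lambda/\alpha)^{-J}e^{-2\lambda\zeta}\geq e^{-4}>1/100.
\]
So both explanations belong to $\mathcal{E}_{J}$.

It remains to compare the two values of $\theta$. Under $P$ it is
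$\theta=\sigma+1/\lambda$. Under $P'$, put $b_{0}=\sigma(1+|\delta_{0}|)$. Since
$R_{0}\geq\sigma(1-|\delta_{0}|)$, equation (\ref{tail}) gives
\[
E'[R_{0}]=\int_{0}^{b_{0}}S_{0}(v)\,dv+\frac{S_{0}(b_{0})}{\lambda}
=\frac{1}{\lambda}+\sigma+d_{0}+O(\delta_{0}^{2})
=\frac{1}{\lambda}+\sigma\rho_{0}+O(\delta_{0}^{2}).
\]
Thus $\theta'=\sigma+1/(\lambda\rho_{0})+O(\delta_{0}^{2})$. Both values are at
most $4/\lambda$, and they differ by at least $|\delta_{0}|/(3\lambda)$. The
two-point bound and (\ref{growth}) give
\[
\mathcal{R}_{n,J}\geq c\,\min\{\varepsilon,\ \kappa_{\varepsilon}^{J}/\sqrt{n}\}.
\]
With $\varepsilon=\varepsilon_{0}/J$ we have
$\kappa_{\varepsilon}^{J}\geq c\kappa^{J}$, which proves the lower bound in
(\ref{rate}). A fixed $\varepsilon$ with $\kappa_{\varepsilon}\geq\kappa_{1}$
proves (\ref{rate2}). $\square$

\section{Appendix 2: An Estimator that Attains the Upper Bound}

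\subsection{Definition of the estimator}

Put $w=J\log\{2/(1-\zeta)\}$ and $D_{w}=1-e^{-w}$. Since
$e^{-w}\leq(1-\zeta)2^{-J}$, we have
\begin{equation}
D_{w}-\zeta\geq\frac{1-\zeta}{2},\qquad
\kappa_{w}:=\frac{\zeta}{D_{w}-\zeta}\leq\kappa(1+2^{1-J}). \label{kw}
\end{equation}
For a candidate hazard vector $\ell\in[1/(2J),2/J]^{J+1}$, define
\[
B_{j}(\ell)=\sum_{k\geq j}\ell_{k}W_{k},\qquad\tau_{j}=W_{j}\wedge w,\qquad
N_{j}(\ell)=B_{j}(\ell)-\ell_{j}\tau_{j}.
\]
With $\mathbb{P}_{n}$ denoting the sample average, put
\[
p_{j}(\ell)=\mathbb{P}_{n}I\{B_{j}(\ell)>\zeta\ell_{j}\},\qquad
m_{j}(\ell;r,v)=\mathbb{P}_{n}\big[e^{r\ell_{j}\tau_{j}}I\{N_{j}(\ell)>v\}\big].
\]
Call $\ell$ \emph{$\eta$-acceptable} if, for all $j$, all $1\leq r\leq4$ and all
$v\geq\zeta\ell_{j}$,
\begin{align}
p_{j}(\ell)&\geq10^{-3}-\eta,\label{A}\\
m_{j}(\ell;1,\zeta\ell_{j})&\leq p_{j}(\ell)+\eta,\label{B}\\
m_{j}(\ell;r,v)&\geq p_{j}(\ell)\exp\{\zeta\ell_{j}-v+(r-1)\ell_{j}D_{w}\}-\eta.
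\label{C}
\end{align}
Let $\eta(\ell)$ be the least such $\eta\geq0$. Let $\widehat{\ell}$ minimize
$\eta(\ell)$ to within $1/n$, and put
\[
\widehat{\theta}=\mathbb{P}_{n}B_{0}(\widehat{\ell})/\widehat{\ell}_{0}.
\]

\subsection{Proof of the upper bound}

Fix a member of $\mathcal{E}_{J}$. Write
$\ell^{\ast}=(\lambda_{0},\ldots,\lambda_{J})$, and scale $\rho$ to equal
$\ell^{\ast}$.

\medskip
\textbf{Lemma A2:} $E\,\eta(\ell^{\ast})\leq CJ/\sqrt{n}$.

\medskip
\textbf{Proof:} We first show that the population versions of
(\ref{A})--(\ref{C}) hold at $\ell^{\ast}$ with $\eta=0$. Fix $j$, and put
$z=\zeta\lambda_{j}\leq2$ and $p=P(B_{j}>z)$.

CH says that, on $\{Z(t)=j\}$, the probability $P(R_{t}>v\mid\mathcal{F}_{t})$
is proportional to $e^{-v}$ for $v\geq z$. This extends to stopping times, by
approximating them from above with discrete ones, because $R$ is continuous and
nonincreasing and $Z$ is right-continuous. Let $T$ be the time of entry into
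$j$, with $T=\infty$ if there is none. Then
\begin{equation}
P(B_{j}>v)=p\,e^{z-v}\qquad(v\geq z). \label{Btail}
\end{equation}
Applying this in category $J$ gives
$p\geq P(B_{J}>2)\geq e^{-2}P(W_{J}>\zeta)>10^{-3}$, which is (\ref{A}).

For bounded $f\geq0$ and $v\geq z$, we distinguish whether the subject has moved
up by time $T+w$:
\begin{align*}
E[f(\tau_{j})I(N_{j}>v)]={}&E\int f(t-T)I\{T<t\leq T+w,\ Z(t-)=j,\ R_{t}>v\}\,dZ(t)\\
&+f(w)P\{T<\infty,\ Z(T+w)=j,\ R_{T+w}>v\}.
\end{align*}
The first term is proportional to $e^{-v}$ by (\ref{GE}) and CH. So is the
second, by CH at $T+w$. Hence, on $\{N_{j}>z\}$, the law of $(\tau_{j},N_{j})$
is a product $\Pi(ds)\,e^{-v}dv$.

Since $B_{j}=N_{j}+\lambda_{j}\tau_{j}$, at $u=z+\lambda_{j}w$ we have
\[
P(\tau_{j}\in ds,\ B_{j}>u)=e^{-u+\lambda_{j}s}\,\Pi(ds).
\]
By (\ref{Btail}), it follows that $e^{\lambda_{j}s}\Pi(ds)=p\,e^{z}Q(ds)$, where
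$Q$ is the law of $\tau_{j}$ given $B_{j}>u$. Consequently
\[
E\big[e^{r\lambda_{j}\tau_{j}}I(N_{j}>v)\big]
=p\,e^{z-v}\int e^{(r-1)\lambda_{j}s}\,Q(ds).
\]
At $r=1$ and $v=z$ this gives (\ref{B}). By Lemma 3 at $T$, the mean of $Q$ is
at least $\int_{0}^{w}e^{-s}ds=D_{w}$. Jensen's inequality now gives (\ref{C}).

To pass to the sample, write
\[
e^{r\lambda_{j}\tau_{j}}
=1+\int_{0}^{w}r\lambda_{j}e^{r\lambda_{j}s}I(\tau_{j}>s)\,ds.
\]
Here $\lambda_{j}w\leq C$, and the exponential factor in (\ref{C}) is at most
$e^{6}$. So the violations for category $j$ are bounded by $C$ times the sum of
the uniform errors of the empirical survivor functions of $B_{j}$ and of
$(\tau_{j},N_{j})$. In a fixed dimension such an error has mean at most
$C/\sqrt{n}$, whatever the law \cite{Kie}. Summing over $j$ proves the lemma.
$\square$

\medskip
\textbf{Lemma A3:} \emph{If $\ell$ and $\ell'$ are both $\eta$-acceptable, then}
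\[
\max_{j}|\log(\ell_{j}'/\ell_{j})|\leq CJ^{3}\Gamma\eta.
\]

\textbf{Proof:} Put $M_{j}=\max_{k\geq j}|\log(\ell_{k}'/\ell_{k})|$ and
$M_{J+1}=0$. All $M_{j}$ are at most $\log4$, so we may assume
$\eta\leq1/2000$.

Suppose $M_{j}>M:=M_{j+1}$. By symmetry we may take
$r=\ell_{j}'/\ell_{j}=e^{M_{j}}$. Then, for every subject,
\[
B_{j}(\ell')\leq rB_{j}(\ell),\qquad N_{j}(\ell')\geq e^{-M}N_{j}(\ell).
\]
Put $z=\zeta\ell_{j}$. These two inequalities, with (\ref{C}) for $\ell$ and
(\ref{B}) for $\ell'$, give
\begin{align*}
p_{j}(\ell)\exp\{z-e^{M}rz+(r-1)\ell_{j}D_{w}\}-\eta
&\leq m_{j}(\ell;r,e^{M}rz)\leq m_{j}(\ell';1,rz)\\
&\leq p_{j}(\ell')+\eta\leq p_{j}(\ell)+\eta.
\end{align*}
By (\ref{A}), the exponent is at most $4000\eta$. Dividing it by $r\ell_{j}$
gives
\[
(1-1/r)(D_{w}-\zeta)\leq\zeta(e^{M}-1)+8000J\eta.
\]

Put $y_{j}=1-e^{-M_{j}}\leq3/4$, and note that
$e^{M_{j}}-1\leq y_{j}(1+4y_{j})$. Whether or not $M_{j}>M_{j+1}$, we have shown
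that
\[
y_{j}\leq\max(1,\kappa_{w})\,y_{j+1}(1+4y_{j+1})+CJ\eta.
\]
Hence $\widetilde{y}_{j}=\min(y_{j},1/J)$ satisfies
\[
\widetilde{y}_{j}\leq\max(1,\kappa_{w})(1+4/J)\,\widetilde{y}_{j+1}+CJ\eta.
\]
Iterating from $\widetilde{y}_{J+1}=0$ and using (\ref{kw}) gives
$\widetilde{y}_{0}\leq CJ^{2}\Gamma\eta$. Finally,
$M_{0}\leq2y_{0}\leq2J\widetilde{y}_{0}$. $\square$

\medskip
Both $\ell^{\ast}$ and $\widehat{\ell}$ are acceptable with
$\eta=\eta(\ell^{\ast})+1/n$. By Lemmas A2 and A3, the error
$\widehat{M}=\max_{j}|\log(\widehat{\ell}_{j}/\lambda_{j})|$ has mean at most
$CJ^{4}\Gamma/\sqrt{n}$.

The ratio $\widehat{\theta}/\theta$ equals $\mathbb{P}_{n}B_{0}/E[B_{0}]$ times
a factor between $e^{-2\widehat{M}}$ and $e^{2\widehat{M}}\leq16$. By
(\ref{Btail}) and $10^{-3}\leq p\leq1$, we have $E[B_{0}]\geq10^{-3}$ and
$E[B_{0}^{2}]\leq C$. Therefore
\[
E\big|\widehat{\theta}/\theta-1\big|\leq C\,E[\widehat{M}]+C/\sqrt{n}
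\leq CJ^{4}\Gamma/\sqrt{n}.
\]
This completes the proof of Theorem 3. $\square$

\begin{thebibliography}{99}

\bibitem{R} Robins JM. Causal models for estimating the effects of weight gain
on mortality. \emph{Int J Obes} 2008; 32 (Suppl 3): S15--S41. arXiv:0802.0509.

\bibitem{JYF} Joffe MM, Yang WP, Feldman HI. Selective ignorability assumptions
in causal inference. \emph{Int J Biostat} 2010; 6(2).
doi:10.2202/1557-4679.1199.

\bibitem{VJ} Vansteelandt S, Joffe M. Structural nested models and G-estimation:
the partially realized promise. \emph{Stat Sci} 2014; 29: 707--731.

\bibitem{DRY} Danaei G, Robins JM, Young JG, Hu FB, Manson JE, Hern\'{a}n MA.
Weight loss and coronary heart disease: sensitivity analysis for unmeasured
confounding by undiagnosed disease. \emph{Epidemiology} 2016; 27: 302--310.

\bibitem{CO} Cox DR, Oakes D. \emph{Analysis of Survival Data}. Chapman and
Hall, 1984.

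\bibitem{RT} Robins JM, Tsiatis AA. Semiparametric estimation of an accelerated
failure time model with time-dependent covariates. \emph{Biometrika} 1992; 79:
311--319.

\bibitem{Lok} Lok JJ. Statistical modeling of causal effects in continuous time.
\emph{Ann Stat} 2008; 36: 1464--1507.

\bibitem{YPC} Yang S, Pieper K, Cools F. Semiparametric estimation of structural
failure time models in continuous-time processes. \emph{Biometrika} 2020; 107:
123--136.

\bibitem{BCFV} Beyhum J, Centorrino S, Florens JP, Van Keilegom I. Instrumental
variable estimation of dynamic treatment effects on a duration outcome.
arXiv:2201.10826.

\bibitem{DM} D'Haultf{\oe}uille X, Maurel A. Another look at the identification
at infinity of sample selection models. \emph{Econometric Theory} 2013; 29:
213--224.

\bibitem{Tsy} Tsybakov AB. \emph{Introduction to Nonparametric Estimation}.
Springer, 2009.

\bibitem{Kie} Kiefer J. On large deviations of the empiric d.f.\ of vector
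chance variables and a law of the iterated logarithm. \emph{Pacific J Math}
1961; 11: 649--660.

\end{thebibliography}

\end{document}
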